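# Maximin Treatment Learning over a Hyper-Population of Outcomes with Randomized Questionnaires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial measures a few symptoms, but the treatment rule learned from it acts on all of them. Lu, Fei, Wang and Liu (2026) regard the measured symptoms as a biased sample from a hyper-population and seek robustness over that population. We determine how well this can be done with no model linking the outcomes. We assume a 1:1 randomized trial, bounded answers unaffected by the other questions asked, and a possibly infinite bank from which items can be sampled. A rule is scored by its worst mean benefit over all outcome populations with density at most $1/\alpha$ relative to the bank. With $N$ patients, $m$ questions per patient and a rule class of VC dimension $d$, a prespecified design that randomizes the questions has regret of order at most

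$$\sqrt{\frac{d+\log(1/\alpha)}{N}}+\log N\sqrt{\frac{d\,\log(\alpha^{-1}\log N)}{\alpha mN}}.$$

The bound also holds for individualized treatment effects under the explained-variance reward. We prove a matching lower bound over all prespecified designs for procedures that return a linear rule, when $N$ and the bank are large, $d\ge3$, $\alpha\le1/8$ and $d/\alpha\le N^{1/8}$. In this setting, with $d$ and $\alpha$ fixed, order $(\log N)^2\log\log N$ questions are necessary and sufficient to attain the rate of a trial that measures every outcome. A common questionnaire needs at least order $N$ questions, and balanced matrix sampling at least order $N/\log N$. Adaptive questioning and unrestricted rules gain at most logarithmic factors.

## 1 Introduction

### 1.1 Background

Rating scales for the same mental disorder differ widely in content. Seven common depression scales together contain 52 distinct symptoms (Fried, 2017). A rule that improves every item on one scale may therefore worsen symptoms that the scale omits.

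Lu et al. (2026) made this a statistical problem. They view the items of a trial as an unrepresentative subset of a *hyper-population* of outcomes. Their method, DRIFT, fits a latent factor model and surrounds a global evaluation outcome (GEO) with an uncertainty set. It then estimates the individualized treatment effect (ITE) with the best worst-case reward over that set. They prove convergence to the maximin solution for the chosen set. Their evidence that this protects the hyper-population is empirical.

We study the question behind their proposal. Can a trial with a short questionnaire learn a rule that is provably near-optimal for the whole hyper-population, although nearly all of its outcomes are never measured? The answer depends on how questions are assigned to patients.

### 1.2 Related Literature

For one outcome, the minimax regret over rules of VC dimension $d$ has order $\sqrt{d/N}$ (Kitagawa and Tetenov, 2018). Maximin effects and rules across groups were developed by Meinshausen and Bühlmann (2015) and Shi et al. (2018). With $k$ known groups, adaptive sampling and randomized rules, about $(d+k)/\epsilon^2$ observations give accuracy $\epsilon$ (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). Our criterion is a conditional value-at-risk (Rockafellar and Uryasev, 2000), familiar from distributionally robust learning (Levy et al., 2020). There the loss of a sampled unit is observed. Here the unit is an outcome, and its reward is an unknown mean over patients.

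Treating items as a sample goes back to generalizability theory (Cronbach et al., 1972). Giving different items to different respondents is known as matrix sampling or a split questionnaire (Lord, 1962; Raghunathan and Grizzle, 1995). We show that such designs are polynomially suboptimal for our problem when all items are replicated equally.

The closest technical work concerns a single nested expectation. Antithetic multilevel differences are used by Bujok et al. (2015) and Giles and Haji-Ali (2019). The latter estimate a conditional value-at-risk at the parametric rate under a density condition near the quantile. Wang et al. (2022) study functionals of infinitely many noisy means under regularity conditions. Lee and Valiant (2021) reduce adaptive experiments on many coins to experiments on one. A recent preprint (arXiv:2612.50848) obtains minimax lower bounds for nested expectations by combining perturbations at several scales around one point.

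We use multilevel differences, the one-coin reduction and multiscale perturbations, and claim none of these devices as new. Our problem also requires uniformity over a class of rules, sharp dependence on the tail fraction, a design fixed in advance, and arbitrary dependence among a patient's answers.

### 1.3 Our Contribution

**A Design That Protects Unmeasured Outcomes:** We draw items at random and put them to panels of $4,16,64,\ldots$ patients. For any bank of bounded outcomes, this attains the rate in the abstract (Theorem 1). No factor model, smoothness or margin condition is needed, and the size of the bank does not enter the bound.

**The Exact Minimax Regret:** For linear rules and large banks, in the parameter range stated in the abstract, no prespecified procedure returning a linear rule improves the rate by more than a constant (Theorem 2). The bounds match jointly in $N$, $m$, $d$ and $\alpha$. Even adaptive designs with unrestricted randomized rules must pay for the product $d/\alpha$. Known groups, by contrast, cost only the sum $d+k$.

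**Limits of Conventional Questionnaires:** In the same range, a common $m$-item questionnaire has worst-case regret at least of order $\min\{1,(\alpha m)^{-1/2}\}$, however large $N$ is. This holds even under a correct one-factor model with an observed GEO. Balanced matrix sampling is limited to order $\{\alpha mN\log(mN)\}^{-1/4}$ (Theorem 3).

### 1.4 Outline of the Paper

Section 2 defines the target and the classes of designs. Section 3 constructs the procedure, and Section 4 states the upper and lower bounds. Section 5 discusses their scope. The Supplementary Material contains all proofs.

## 2 Conceptual Framework

### 2.1 Problem formulation

An *item bank* is a probability space $(\Omega,\mu)$ from which the investigator can sample. A patient has covariates $X$, a treatment $A\in\{0,1\}$ and potential answers $Y_\omega^{(0)},Y_\omega^{(1)}\in[0,1]$ for each $\omega\in\Omega$. Larger values are better. A GEO $O\in[0,1]$ may also be recorded. We assume:

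- (C.1) *Sampling:* the $N$ patients are i.i.d. with law $P$.
- (C.2) *Randomization:* $A$ is a fair coin, independent of $X$ and the potential outcomes.
- (C.3) *Consistency:* a patient who is asked item $\omega$ reports $Y_\omega=Y_\omega^{(A)}$, whatever else is asked.

The answers of one patient may be arbitrarily dependent. The ITE on outcome $\omega$ is

$$\tau_\omega(x)=\mathbb E[Y_\omega^{(1)}-Y_\omega^{(0)}\mid X=x]=\mathbb E[W_\omega\mid X=x],\qquad W_\omega=(2A-1)(2Y_\omega-1).$$

We assume that the answers are jointly measurable in the patient and the item, and that the suprema and maximizers below are measurable.

### 2.2 Maximin framework

Let $\mathcal F$ be a class of functions of $x$ with values in $[-1,1]$. The reward of $f\in\mathcal F$ on outcome $\omega$ is

$$R_\omega(f)=\mathbb E\,r\big(f(X);A,Y_\omega,O\big).$$

For a treatment rule $f$ with values in $\{0,1\}$, take $r=fW_\omega$. Then $R_\omega(f)=\mathbb E[f(X)\tau_\omega(X)]$ is the benefit over treating nobody. The same formula covers randomized rules, which take values in $[0,1]$. For ITE estimation, take $r=(2fW_\omega-f^2)/4$. Then $4R_\omega(f)=\mathbb E[\tau_\omega^2-(\tau_\omega-f)^2]$ is the explained-variance reward of Lu et al. (2026), on the scale of the observed answers.

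The bank may underrepresent some domains. We allow the true hyper-population to be any probability measure $\nu\le\mu/\alpha$, where $\alpha\in(0,1)$, and define

$$\mathcal R_\alpha(f)=\min_{\nu\le\mu/\alpha}\int R_\omega(f)\,d\nu(\omega),\qquad \operatorname{Reg}(\hat f)=\sup_{f\in\mathcal F}\mathcal R_\alpha(f)-\mathcal R_\alpha(\hat f).$$

Thus $\mathcal R_\alpha(f)$ is the mean reward on the worst fraction $\alpha$ of the bank. It bounds from below the mean reward on every domain of mass at least $\alpha$, whether or not that domain has been recognized. As $\alpha\downarrow0$, it decreases to the essential infimum of $R_\omega(f)$.

Define the *shortfall* $G(f,t)=\int(t-R_\omega(f))_+\,d\mu$. The Rockafellar–Uryasev formula states that

$$\mathcal R_\alpha(f)=\max_{t\in\mathbb R}\{t-G(f,t)/\alpha\}.\tag{1}$$

The maximum is attained at any $\alpha$-quantile, that is, any $q$ with $\mu\{R_\omega(f)<q\}\le\alpha\le\mu\{R_\omega(f)\le q\}$.

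**Remark 1.** The criterion can be anchored at the GEO by replacing $Y_\omega$ with $(1-\kappa)O+\kappa Y_\omega$, for $\kappa\in[0,1]$. As with the radius in DRIFT, $\kappa=0$ gives an analysis of the GEO alone. Theorem 1 covers every $\kappa$.

### 2.3 Questionnaire designs

A *design of length $m$* records $(X,A,O)$ and at most $m$ answers from each patient. We distinguish four nested classes.

- In an *adaptive* design, each question may depend on everything recorded so far.
- In a *prespecified* design, the questions depend only on covariates, treatments and external randomness.
- A *balanced* design is prespecified, and every item it uses is put to the same deterministic number of patients.
- A *common questionnaire* is a balanced design in which that number is $N$. Its items may be drawn at random.

## 3 Estimation Method

Estimating $G(f,t)$ requires knowing on which side of $t$ each reward lies. Items with rewards near $t$ need many patients, while covering the bank needs many items. We divide the questions among all scales of replication.

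### 3.1 Constructing the questionnaires

Let $d$ be the complexity of $\mathcal F$ in Assumption 1 below. Put

$$L_0=\lceil\log_2N\rceil,\qquad B=1000\,dL_0,$$

and let $T$ be the largest integer power of $4$ not exceeding $mN/(8BL_0)$. Suppose that $T\ge4$; otherwise no questions are asked.

The design has $B$ *blocks*. Each block has a *level* $\ell$ for every $1\le\ell\le L_0$ with $4^\ell\le T$. A level consists of $T$ slots, divided into *panels* of $4^\ell$ slots. Each panel receives one item, drawn independently from $\mu$, and the patients occupying its slots answer that item.

*Short questionnaires ($m\le4L_0$).* Give each block its own $\lfloor N/B\rfloor$ patients. Fill its slots, level after level, by cycling through those patients. Since $T\le N/(2B)\le\lfloor N/B\rfloor$, the patients within a level are distinct. Since $L_0T\le m\lfloor N/B\rfloor$, nobody occupies more than $m$ slots.

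*Longer questionnaires ($m>4L_0$).* Fill every slot independently with one of the $N$ patients, chosen uniformly. An answer needed twice is reused. If anybody occupies more than $m$ slots, redraw the assignment.

Both versions are prespecified and have length $m$. Neither depends on $\alpha$ or on the reward.

### 3.2 Estimating the shortfall

Set

$$b=\log(L_0/\alpha),\qquad s_\ell=16\sqrt b\;2^{-\ell},\qquad g_\ell(x)=x\,1\{x>s_\ell\}.$$

Let $L$ be the largest integer $L\le L_0$ with $4^L\le2^{-16}\alpha T$. Write $\bar f=\lfloor Nf\rfloor/N$. This rounding leaves deterministic rules unchanged.

Fix $f$ and $t\in[-1,1]$. In a level-$\ell$ panel with item $\omega$, compute $U=t-r(\bar f(X);A,Y_\omega,O)$ for each slot. Let $\bar U$ be the panel mean and $\bar U^{[1]},\ldots,\bar U^{[4]}$ the means of its four quarters. Define

$$\Delta_\ell=g_\ell(\bar U)-\frac14\sum_{i=1}^4g_{\ell-1}(\bar U^{[i]}).$$

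The estimate from block $k$ is

$$\hat G_k(f,t)=\sum_{\ell=1}^L\ \frac{4^\ell}{T}\sum_{\text{level-}\ell\text{ panels of block }k}\Delta_\ell.\tag{2}$$

The expectations of the levels telescope. Moreover, $\Delta_\ell$ is zero with high probability unless $t-R_\omega(\bar f)$ is comparable to $s_\ell$. Each outcome therefore contributes appreciable variance to at most two levels, and an outcome with reward above $t$ contributes almost none.

### 3.3 Maximin estimation

**Algorithm 1.** Maximin learning from randomized questionnaires.

1. Collect data by the design of Section 3.1.
2. For $t\in\mathcal T=\{j/N:j\in\mathbb Z,\ |j|\le N\}$, let $\hat G(f,t)$ be a median of $\hat G_1(f,t),\ldots,\hat G_B(f,t)$.
3. Set $\hat{\mathcal R}_\alpha(f)=\max_{t\in\mathcal T}\{t-\hat G(f,t)/\alpha\}$. If $L<1$, set $\hat{\mathcal R}_\alpha\equiv0$ instead.
4. Return a maximizer $\hat f$ of $\hat{\mathcal R}_\alpha$ over $\mathcal F$.

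A maximizer exists because $\hat{\mathcal R}_\alpha$ takes finitely many values. Step 2 is the median-of-means device. Depersin (2020) combines it with VC counting, as we do in the proof.

## 4 Theoretical Properties

The letters $c$, $C$, $C'$ and $N_0$ denote positive universal constants. Define

$$\varepsilon_N=\sqrt{\frac{d+\log(1/\alpha)}{N}}+\log N\sqrt{\frac{d\,\log(\alpha^{-1}\log N)}{\alpha mN}}.$$

### 4.1 Estimation Error and Regret

**Assumption 1.** The sets $\{(x,y):f(x)\ge y\}$, $f\in\mathcal F$, have VC dimension at most $d$, where $d\ge1$. The function $r$ satisfies $|r|\le1$ and is 1-Lipschitz in its first argument. Also $N\ge16$.

For deterministic rules, this is the usual VC dimension. Both rewards of Section 2.2 satisfy the condition on $r$.

The first result concerns one block. A superscript $Q$ means that expectations over patients are taken under a law $Q$.

**Lemma 1.** *Suppose Assumption 1 holds and $L\ge1$, and write $s=s_L$. Suppose that within each level of block $k$ the patients in the slots are i.i.d. with law $Q$, with any dependence between levels. Suppose the items are i.i.d. from $\mu$, independently of the patients. For each fixed $f$ and $t\in[-1,1]$:*

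*(a) With probability at least $7/8$, $\ \hat G_k(f,t)\ge G^Q(\bar f,t-3s/2)-\alpha s/2$.*

*(b) If $\mu\{R^Q_\omega(\bar f)<t\}\le\alpha$, then with probability at least $7/8$, $\ \hat G_k(f,t)\le G^Q(\bar f,t)+2\alpha s$.*

Part (a) holds for every $t$, even when most of the bank has reward just below $t$. This is why no density condition is needed.

**Theorem 1 (Upper bound).** *Suppose (C.1)–(C.3) and Assumption 1 hold. For every bank, every $m\ge1$ and all $\alpha,\delta\in(0,1)$, with probability at least $1-\delta-N^{-2}$,*

$$\sup_{f\in\mathcal F}\big|\hat{\mathcal R}_\alpha(f)-\mathcal R_\alpha(f)\big|\le C\varepsilon_N+\sqrt{\frac{2\log(1/\delta)}N}.$$

*Moreover, $\mathbb E\operatorname{Reg}(\hat f)\le C\varepsilon_N$.*

The bound is uniform, so it also gives a lower confidence limit for the worst-case reward of the selected rule. Letting $\alpha$ shrink with $N$ gives a guarantee for individual outcomes.

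**Corollary 1.** *Under the assumptions of Theorem 1, suppose some $f\in\mathcal F$ has $R_\omega(f)\ge v>0$ for $\mu$-almost every $\omega$. Suppose $N\ge C'\{d+\log(mN)\}/v^2$ and*

$$\alpha=\frac{C'd\,(\log N)^2\log(mN)}{v^2mN}<1.$$

*Then $\mu\{\omega:R_\omega(\hat f)<v/2\}\le\alpha$ with probability at least $1-2N^{-2}$.*

For fixed $v$, one question per patient thus secures a benefit on all but a fraction $d/N$ of the bank, up to logarithms.

### 4.2 Optimality

**Assumption 2.** The class $\mathcal F$ consists of the linear rules $1\{\beta^\top x>0\}$ on $\mathbb R^d$, and $r=fW_\omega$. The parameters satisfy $d\ge3$, $\alpha\le1/8$, $d/\alpha\le N^{1/8}$ and $N\ge N_0$. The bank is uniform on $S$ items, where $S$ is sufficiently large in terms of $(N,m,d,\alpha)$.

Let $\mathcal P$ be the set of laws satisfying (C.1)–(C.3) in which all answers are binary and the GEO is a Bernoulli draw with success probability $\int Y_\omega\,d\mu$. The lower bounds therefore allow a GEO that summarizes the entire bank.

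**Theorem 2 (Lower bounds).** *Suppose Assumption 2 holds.*

*(a) For every prespecified design of length $m$ and every estimator $\hat f$ with values in $\mathcal F$,*

$$\sup_{P\in\mathcal P}\mathbb E\operatorname{Reg}(\hat f)\ge c\,\varepsilon_N.$$

*(b) For every adaptive design of length $m$ and every estimator $\hat f$ returning an arbitrary randomized rule,*

$$\sup_{P\in\mathcal P}\mathbb E\operatorname{Reg}(\hat f)\ge c\sqrt{\frac{d+\log(1/\alpha)}N}+c\sqrt{\frac d{\alpha mN}}.$$

*The first term in (b) remains a lower bound when every patient answers every item.*

Theorems 1 and 2(a) identify $\varepsilon_N$ as the minimax rate. Its first term is the error of a trial that measures everything. Its second term is the cost of a short questionnaire.

### 4.3 Conventional Designs

**Theorem 3.** *Suppose Assumption 2 holds, and let $\hat f$ return an arbitrary randomized rule.*

*(a) For every common questionnaire of length $m$,*
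$$\sup_{P\in\mathcal P}\mathbb E\operatorname{Reg}(\hat f)\ge c\min\{1,(\alpha m)^{-1/2}\}.$$

*(b) For every balanced design of length $m$,*
$$\sup_{P\in\mathcal P}\mathbb E\operatorname{Reg}(\hat f)\ge c\,\{\alpha mN\log(mN)\}^{-1/4}.$$

*Both bounds hold within a one-factor logistic model whose factor is observed.*

Part (a) is compatible with the convergence theorem of Lu et al. (2026), which concerns a chosen uncertainty set. It shows that no data-driven choice of that set makes a common questionnaire of bounded length uniformly consistent for the hyper-population criterion.

Table 1 gives the consequences of the three theorems for questionnaire length.

| Design | Length needed for regret $O(N^{-1/2})$ |
|---|---|
| Common questionnaire | at least order $N$ |
| Balanced matrix sampling | at least order $N/\log N$ |
| Best prespecified design | exactly order $(\log N)^2\log\log N$ |

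*Table 1. Procedures returning linear rules, under Assumption 2 with $d$ and $\alpha$ fixed.*

## 5 Discussion

Randomizing the questions gives protection over a hyper-population that a short common questionnaire cannot guarantee. For fixed $\alpha$, it costs only logarithmic factors relative to studying one outcome, even with one question per patient. The randomized items can be appended to a standard scale.

The guarantee covers domains that the bank underrepresents by a bounded factor. It says nothing about domains absent from the bank. Condition (C.3) excludes effects of question order and context. The lower bounds concern large banks, since a small bank can simply be divided among the patients.

Our results are about rates. The constants in Algorithm 1 were chosen for short proofs and are far too large for a typical trial. We report no numerical study, and the optimization is nonconvex. The exact logarithmic factors for adaptive designs or unrestricted rules are not determined here, and we prove no lower bound for the ITE reward.

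## Supplementary Material

### S.1 Proof of Lemma 1

Write $u_\omega=t-R_\omega^Q(\bar f)$. Note that $L_0\ge4$, $b\ge1$ and $4^\ell s_\ell^2=256b$.

*Step 1: one panel.* Fix the item, write $u=u_\omega$, and let $V=\max_i|\bar U^{[i]}-u|$. Then $|\bar U-u|\le V$. The variables $U$ are i.i.d. in an interval of length 2, so Hoeffding's inequality gives $\mathbb P(V>x)\le8\exp(-4^\ell x^2/8)$. Integrating this tail,

$$\mathbb E[V^2;V>s_\ell/4]\le8e^{-2b}\Big(\frac{s_\ell^2}{16}+\frac8{4^\ell}\Big)\le s_\ell^2(\alpha/L_0)^2.\tag{3}$$

Let $I_\ell=(3s_\ell/4,\,9s_\ell/4]$, and suppose $V\le s_\ell/4$. If $u\le3s_\ell/4$, all five terms of $\Delta_\ell$ vanish. If $u>9s_\ell/4$, all five means exceed $s_{\ell-1}=2s_\ell$, and the terms cancel. So on this event $\Delta_\ell=0$ unless $u\in I_\ell$.

Since $0\le x_+-g_\ell(x)\le s_\ell$, we always have $|\Delta_\ell|\le3s_\ell+2V$. This is at most $14V$ when $V>s_\ell/4$. Hence (3) gives

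$$\|\Delta_\ell\|_2\le14s_\ell\big(1\{u\in I_\ell\}+\alpha/L_0\big).\tag{4}$$

Define also $\Delta_L^-=\Delta_L-g_L(\bar U)\le\Delta_L$. If $u\le3s/2$, then $\Delta_L^-=0$ when $V\le s/4$, and $|\Delta_L^-|\le3s/2+V\le7V$ otherwise. Therefore

$$\|\Delta_L^-\|_2\le14s\,\alpha/L_0\qquad\text{if }u\le3s/2.\tag{5}$$

*Step 2: one block.* For part (b), let $\mathcal A=\{u_\omega>0\}$ and $\tilde G=\hat G_k$. For part (a), let $\mathcal A=\{u_\omega>3s/2\}$. In that case obtain $\tilde G\le\hat G_k$ by replacing $\Delta_L$ with $\Delta_L^-$ in (2) whenever the panel's item is outside $\mathcal A$. In both cases put $a=\mu(\mathcal A)$.

If $u\le3s/2$, then $u\notin I_\ell$ for all $\ell<L$. So by (4) and (5), a level-$\ell$ panel term of $\tilde G$ with item $\omega$ has $L^2$ norm at most $14s_\ell h_\ell(\omega)$, where

$$h_\ell(\omega)=1\{\omega\in\mathcal A,\ u_\omega\in I_\ell\}+\alpha/L_0\le2.$$

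A number lies in at most two of the intervals $I_\ell$. Hence $\sum_\ell\int h_\ell\,d\mu\le2a+\alpha\le3$.

Decompose the variance of $\tilde G$ by conditioning on the complete profiles of the patients in all slots. Given these, the panels are independent, because their items are. The expected conditional variance is thus at most

$$\sum_\ell\frac{4^\ell}T(14s_\ell)^2\int h_\ell^2\,d\mu.$$

The conditional mean is a sum over levels, and level $\ell$ contributes an average of $T/4^\ell$ i.i.d. terms. Apply Minkowski's inequality over items and then over levels. The standard deviation of the conditional mean is at most

$$\sum_\ell\Big(\frac{4^\ell}T\Big)^{1/2}14s_\ell\int h_\ell\,d\mu.$$

Now $4^\ell s_\ell^2/T=4^Ls^2/T\le2^{-16}\alpha s^2$. It follows that

$$\operatorname{Var}\tilde G\le196\cdot2^{-16}\alpha s^2\cdot5(2a+\alpha)\le\frac{s^2(a+\alpha)^2}{32}.$$

By Chebyshev's inequality, with probability at least $7/8$,

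$$|\tilde G-\mathbb E\tilde G|\le(a+\alpha)s/2.\tag{6}$$

*Step 3: the mean.* We have $g_0(U)=0$ because $U\le2<s_0$. For each item, the expectations of $\Delta_1,\ldots,\Delta_L$ therefore sum to $\mathbb Eg_L(\bar U)$, where $\bar U$ averages $4^L$ terms. With $\Delta_L^-$ in place of $\Delta_L$, they sum to zero.

For (a), the inequality $g_L(x)\ge x-s$ gives

$$\mathbb E\tilde G\ge\int_{\mathcal A}(u_\omega-s)\,d\mu=G^Q(\bar f,t-3s/2)+as/2.$$

Together with (6) and $\hat G_k\ge\tilde G$, this proves (a).

For (b), we have $a\le\alpha$. If $u>0$, then $\mathbb Eg_L(\bar U)\le u+2^{-L}\le u+s/16$. If $u\le0$, then $g_L(\bar U)\le s^{-1}V^21\{V>s\}$, which has mean at most $\alpha s/16$ by (3). So $\mathbb E\hat G_k\le G^Q(\bar f,t)+\alpha s/8$, and (6) proves (b). ∎

### S.2 Proof of Theorem 1 and Corollary 1

If $L<1$, then $\alpha mN\le CdL_0^2$. In that case $\varepsilon_N\ge c$ and the claims are trivial. Otherwise, the definitions of $L$ and $T$ give

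$$s=s_L\le C\sqrt{\frac{b\,dL_0^2}{\alpha mN}}+\frac{16\sqrt b}N\le C\varepsilon_N.$$

*Step 1: independent blocks.* For short questionnaires, the blocks are i.i.d. and Lemma 1 applies with $Q=P$.

For longer questionnaires there are at most $mN/8$ slots. A given patient occupies more than $m$ of them with probability at most $(e/8)^m\le e^{-m}\le N^{-4}$. Ignoring the redrawing therefore changes probabilities by at most $N^{-3}$. Now condition on the complete profiles of the $N$ patients. The blocks are then i.i.d., and Lemma 1 applies with $Q$ equal to the empirical law $P_N$.

*Step 2: uniformity.* We use the inequality of Vapnik and Chervonenkis (1971). If a family of events induces at most $\mathsf S$ patterns on any $2B$ points and $B\ge32$, then all its frequencies in $B$ i.i.d. trials are within $1/4$ of their probabilities, except with probability $4\mathsf Se^{-B/128}$.

Consider the failure events of Lemma 1(a), indexed by $(f,t)\in\mathcal F\times\mathcal T$. Any $2B$ blocks involve at most $2N$ distinct covariate values. On these, $\bar f$ is determined by the indicators $1\{f(x)\ge y\}$, $y\in\mathcal T$. By Sauer's lemma it has at most $\{2N(2N+1)+1\}^d\le N^{3d}$ restrictions.

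A restriction and a value of $t$ determine the $2B$ block estimates. Comparing these with a threshold produces at most $2B+1$ patterns. Hence $\mathsf S\le N^{3d}(2N+1)(2B+1)$. The same count applies to the failure events of Lemma 1(b). Since $2B+1\le e^{B/384}$ and $B\ge1400\,d\log N$, the two exceptional probabilities sum to at most

$$8N^{3d}(2N+1)e^{-B/192}\le8(2N+1)N^{-4}.$$

Adding $N^{-3}$ gives at most $2N^{-2}$ for $N\ge16$, and at most $N^{-2}$ for $N\ge18$. The theorem is trivial for $N<18$ after enlarging $C$, because the bounds to be proved then follow from the same calculation with $B\ge4000d$. Outside this exceptional event, each inequality in Lemma 1 fails in at most $3/8$ of the blocks, so it holds for the median.

By Lemma 1(a) and (1), for all $(f,t)$,

$$t-\hat G(f,t)/\alpha\le t-G^Q(\bar f,t-3s/2)/\alpha+s/2\le\mathcal R^Q_\alpha(\bar f)+2s.$$

Next let $t_f$ be the largest grid point not exceeding an $\alpha$-quantile of $R^Q_\omega(\bar f)$. Lemma 1(b) applies at $t_f$. Since $G^Q$ is nondecreasing in $t$,

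$$t_f-\hat G(f,t_f)/\alpha\ge\mathcal R_\alpha^Q(\bar f)-2s-1/N.$$

Rounding changes each reward by at most $1/N$. Therefore

$$\sup_f|\hat{\mathcal R}_\alpha(f)-\mathcal R^Q_\alpha(f)|\le2s+2/N.\tag{7}$$

This proves the uniform bound for short questionnaires.

*Step 3: from $P_N$ to $P$.* Let $\Psi_\omega=\sup_f|R_\omega^{P_N}(f)-R_\omega(f)|$. Symmetrization, contraction and the entropy bound for VC-subgraph classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14) give $\mathbb E\Psi_\omega\le\psi:=C\sqrt{d/N}$. The bounded differences inequality gives $\mathbb Ee^{\lambda(\Psi_\omega-\psi)}\le e^{\lambda^2/(2N)}$ for $\lambda>0$. By Jensen's inequality,

$$\sup_f|\mathcal R_\alpha^{P_N}(f)-\mathcal R_\alpha(f)|\le\sup_{\nu\le\mu/\alpha}\int\Psi_\omega\,d\nu\le\psi+\frac1\lambda\log\Big(\frac1\alpha\int e^{\lambda(\Psi_\omega-\psi)}d\mu\Big).$$

Apply Markov's inequality to the last integral and optimize $\lambda$. With probability at least $1-\delta$, the right side is at most $\psi+\sqrt{2\log\{1/(\alpha\delta)\}/N}$. With (7), this proves the uniform bound.

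The regret is at most twice the uniform error, and at most 2. Integrating the tail gives the bound on its expectation. ∎

For Corollary 1, take $\delta=N^{-2}$. The choice of $\alpha$ gives $\log(\alpha^{-1}\log N)\le\log(mN)$. For large $C'$, the uniform error is then at most $v/4$, and so $\mathcal R_\alpha(\hat f)\ge v/2$. If the set $\{R_\omega(\hat f)<v/2\}$ had mass at least $\alpha$, conditioning $\mu$ on it would give an admissible $\nu$ with mean reward below $v/2$. This is a contradiction. ∎

### S.3 Proof of Theorem 2

We use the inequalities of Fano, Assouad and Pinsker, and $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Chapter 2). Let $e_1,\ldots,e_d$ be the coordinate vectors.

#### S.3.1 All answers observed

When all answers are observed, the GEO can be simulated from them and adds no information.

First let all items be copies of one binary outcome, and let $X$ be uniform on $e_1,\ldots,e_d$. The control mean is $1/2$. The treated mean at $e_j$ is $1/2+\theta_j\epsilon$, with $\theta\in\{\pm1\}^d$. The regret equals $(\epsilon/d)\sum_j|\hat f(e_j)-1\{\theta_j=1\}|$. Neighboring hypotheses have divergence at most $CN\epsilon^2/d$. Assouad's lemma with $\epsilon=c\sqrt{d/N}$ gives the classical bound of order $\sqrt{d/N}$.

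Next let $X\equiv e_1$, and split the bank into $k=\lfloor1/(2\alpha)\rfloor\ge4$ domains of mass at least $\alpha$. Items within a domain are identical, and domains are independent given $A$. All control means are $1/2-\epsilon$. Under the null, all treated means are $1/2$. Under the alternative, one uniformly chosen domain has treated mean $1/2-2\epsilon$.

Treating with probability $\pi$ has value $\pi\epsilon$ under the null and $-\pi\epsilon$ under the alternative. The $\chi^2$ divergence of the mixed alternative from the null is at most $\{(1+16\epsilon^2)^N-1\}/k$. For $16N\epsilon^2=\log k$, this is at most 1, so the total variation distance is at most $1/2$. The average regret is then at least $\epsilon/4$.

Together these prove the first term in both parts of the theorem.

#### S.3.2 Random banks

The remaining constructions share the following form. There are finitely many hypotheses and finitely many covariate values. Under each hypothesis, the $S$ items receive i.i.d. *types*, and the type of $\omega$ determines $\tau_\omega$. Given the types, covariates and treatments, all answers are independent Bernoulli variables with means $p_0+A\tau_\omega(X)$. Neither $p_0$ nor the mean of $\tau_\omega(x)$ over types depends on the hypothesis.

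Two simplifications change the Bayes regret by an amount that tends to zero as $S\to\infty$, uniformly over procedures.

First, we may compute $\mathcal R_\alpha$ from the law of the types instead of their empirical distribution. By (1), the difference is at most $1/\alpha$ times the Wasserstein distance between the two distributions of $\tau_\omega$. This distance tends to zero in mean.

Second, we may discard the GEO. Given $(X,A)$, a patient's answers are i.i.d. under the prior, with a mean that does not depend on the hypothesis. The $N$ values of the GEO can therefore be coupled, except with probability $N/\sqrt S$, with variables generated from $(X,A)$ and external randomness.

It suffices to bound the simplified Bayes regret from below.

#### S.3.3 Prespecified designs

*Construction.* Put

$$D=\lfloor(d-1)/2\rfloor,\quad M=\lceil N^{1/8}\rceil,\quad H=\lfloor\tfrac18\log_2N\rfloor,\quad\eta=\frac1{16DM},\quad w=\frac\alpha H.$$

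Let $v_\ell=\eta2^{-\ell}$ for $1\le\ell\le H$, and define

$$\epsilon^2=\frac{D\log M\,\log(1/w)}{1024\,w\,mN}.$$

Then $\epsilon$ has the order of the second term of $\varepsilon_N$. Also $\epsilon\le v_H$ for $N\ge N_0$, because

$$\epsilon/v_H\le CD^{3/2}\alpha^{-1/2}N^{-1/4}(\log N)^{3/2}\le CN^{-1/16}(\log N)^{3/2}.$$

For $\theta\in\{-1,0,1\}$, let $\Pi_\theta$ put mass $\frac w2(1+\theta\epsilon/v_\ell)$ on each of $\pm v_\ell$, and the rest on 0. Its mass away from zero is at most $2\alpha$, and $\Pi_0=(\Pi_1+\Pi_{-1})/2$.

The covariate equals $e_d$ with probability $1/2$. Otherwise it is uniform on the points $x_{j,i}=e_{2j-1}+ie_{2j}$, for $j\le D$ and $i\le2M$. Take $p_0=1/4$. A type consists of a domain $j\le D$, bits $z_1,\ldots,z_M$ and a number $\gamma$. Its effects are

$$\tau(e_d)=\tfrac14+\gamma,\qquad\tau(x_{j,2k})=z_k/4,\qquad\tau(x_{j,2k-1})=-z_k/4,$$

and zero at the points of other domains. Hypotheses are indexed by $k^*\in\{1,\ldots,M\}^D$, with the uniform prior. The domain is uniform and the bits are independent and fair. Given these, $\gamma\sim\Pi_1$ if $z_{k_j^*}=1$, and $\gamma\sim\Pi_{-1}$ otherwise.

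*Regret.* Among $x_{j,1},\ldots,x_{j,2M}$, a linear rule treats an initial or a final segment. For an item of domain $j$, the final segment starting at $2k$ contributes $\eta z_k\ge0$ to the reward. Every other segment contributes at most zero. Treating $e_d$ always helps. Each linear rule is therefore dominated, item by item, by a linear rule $f_{\mathbf k}$ that treats $e_d$ and the final segments starting at $2k_1,\ldots,2k_D$. Its reward is

$$R_\omega(f_{\mathbf k})=\tfrac18+\gamma/2+\eta z_{k_j}.$$

This exceeds $1/8$ when $z_{k_j}=1$. The mass below $1/8$ is at most $\alpha$, and the mass at $1/8$ is at least $(1-2\alpha)/2\ge\alpha$. By (1), with $\gamma_-=\max(-\gamma,0)$,

$$\mathcal R_\alpha(f_{\mathbf k})=\frac18-\frac1{2\alpha}\mathbb E[\gamma_-;\,z_{k_j}=0].$$

Given $j$ and $z_{k_j}=0$, the law of $\gamma$ is $\Pi_{-1}$ if $k_j=k_j^*$, and $\Pi_0$ otherwise. Since $\int\gamma_-\,d(\Pi_0-\Pi_{-1})=\alpha\epsilon/2$,

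$$\operatorname{Reg}(f_{\mathbf k})=\frac\epsilon{8D}\,\#\{j:k_j\ne k_j^*\}.\tag{8}$$

*Information in one item.* After the design is drawn, reveal the domain and bits of every item. Only answers from treated patients with $X=e_d$ remain informative. They are Bernoulli with mean $1/2+\gamma$.

Consider an item with $n\ge1$ such answers. Take densities relative to $n$ fair coins, with expectation $\mathbb E_\circ$. Let $\Lambda_\ell$ be the density when $\gamma$ is uniform on $\pm v_\ell$, and let $q_\theta$ be the density when $\gamma\sim\Pi_\theta$. For every $\ell$,

$$q_0\ge\tfrac12+w\Lambda_\ell,\qquad q_{\pm1}-q_0=\pm w\epsilon\sum_{\ell'}\frac{\Lambda_{\ell'}-1}{v_{\ell'}}.$$

With $y_\ell=4nv_\ell^2$,

$$\mathbb E_\circ(\Lambda_\ell-1)^2=\tfrac12\{(1+4v_\ell^2)^n+(1-4v_\ell^2)^n\}-1\le\cosh y_\ell-1\le y_\ell^2e^{y_\ell}.$$

Also $(\Lambda_\ell-1)^2/q_0\le\Lambda_\ell/w+2$. Hence $\mathbb E_\circ[(\Lambda_\ell-1)^2/q_0]\le2\min\{y_\ell^2e^{y_\ell},1/w\}$. Minkowski's inequality now gives

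$$\chi^2(q_{\pm1},q_0)^{1/2}\le2\sqrt{2n}\,w\epsilon\sum_\ell\min\big\{y_\ell^{1/2}e^{y_\ell/2},\,(wy_\ell)^{-1/2}\big\}.$$

Split the sum at $y_\ell=\beta:=\frac12\log(1/w)$. The numbers $y_\ell^{1/2}$ are geometric with ratio $1/2$. The terms with $y_\ell>\beta$ therefore sum to at most $2(w\beta)^{-1/2}$. The others sum to at most $2\beta^{1/2}e^{\beta/2}$, which is also at most $2(w\beta)^{-1/2}$ because $\beta\le e^{\beta/2}$. So for every $n$,

$$\chi^2(q_{\pm1},q_0)\le\frac{256\,nw\epsilon^2}{\log(1/w)}.\tag{9}$$

*Conclusion.* Fix $j$ and the other coordinates of $k^*$. As a reference law, give the items of domain $j$ the distribution $\gamma\sim\Pi_0$, regardless of their bits. This law does not depend on $k_j^*$.

The design is independent of the types, so domain $j$ receives at most $mN/D$ questions in expectation. Items are independent given the design and the revealed variables. By (9), the Kullback–Leibler divergence from the reference is at most

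$$\frac{mN}D\cdot\frac{256\,w\epsilon^2}{\log(1/w)}=\frac14\log M.$$

Since $M\ge4$, Fano's inequality shows that any estimator of $k_j^*$ errs with probability at least $1/4$. By (8), the Bayes regret is at least $\epsilon/32$. With Section S.3.1, this proves part (a). ∎

#### S.3.4 Adaptive designs and unrestricted rules

*Construction.* Now put

$$D=d-1,\qquad v=\frac1{2D}\le\frac14,\qquad\rho^2=\frac{D^3}{64\,\alpha mN}\le\frac14.$$

The covariate equals $e_d$ with probability $1/2$, and is otherwise uniform on $e_1,\ldots,e_D$. Take $p_0=1/4$. Under hypothesis $\theta\in\{\pm1\}^D$, a type consists of a uniform domain $j$, a fair sign $z$, and an indicator $I$ with conditional mean $\alpha(1+\rho\theta_jz)$. Its effects are $\tau(e_d)=1/4-vI$ and $\tau(e_j)=z/4$, and zero elsewhere.

*Regret.* Raising $f(e_d)$ to 1 lowers no reward, so assume $f(e_d)=1$. Then

$$R_\omega(f)=\frac18-\frac I{4D}+\frac{zf(e_j)}{8D}.$$

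The items with $I=1$ have mass exactly $\alpha$ and have the lowest rewards. Among those in domain $j$, the mean of $z$ is $\rho\theta_j$. So $\mathcal R_\alpha$ is affine in the values $f(e_j)$, and

$$\operatorname{Reg}(f)=\frac\rho{8D^2}\sum_{j\le D}\big|f(e_j)-1\{\theta_j=1\}\big|.\tag{10}$$

*Information.* Reveal all $(j,z)$ in advance. The informative answers to an item are i.i.d. Bernoulli with mean $1/2-vI$ given $I$. We may regard them as read in order from a sequence attached to that item.

Let $\theta^{(j)}$ be $\theta$ with coordinate $j$ reversed. The likelihood ratio of the whole record under $\theta$ against $\theta^{(j)}$ is a product over the items of domain $j$, because the design probabilities cancel. Following the one-coin reduction of Lee and Valiant (2021), fix one such item. Condition on all underlying randomness except its own $I$ and its own sequence. The number $n\le N$ of its answers that are read is then a stopping time.

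Let $\mathbb E_\circ$ refer to $I=0$, and let $\Lambda$ be the stopped likelihood ratio of $I=1$ against $I=0$. The two mixture densities are

$$q_\pm=1+\alpha(1\pm\rho)(\Lambda-1)\ge\alpha(1+\Lambda)/2.$$

In either direction, their $\chi^2$ divergence is at most

$$8\alpha\rho^2\,\mathbb E_\circ\frac{(\Lambda-1)^2}{1+\Lambda}\le16\alpha\rho^2\,\mathbb E_\circ(\sqrt\Lambda-1)^2\le16\alpha\rho^2\,\mathbb E_\circ[-\log\Lambda]\le64\alpha\rho^2v^2\,\mathbb E_\circ n.$$

The last step uses Wald's identity and $-\frac12\log(1-4v^2)\le4v^2$. Both mixtures give $I=0$ probability at least $1/2$. Hence $\mathbb E_\circ n$ is at most twice the expectation of $n$ under either mixture.

Sum over items and domains, and use that at most $mN$ answers are read. This gives

$$\frac1D\sum_j\mathrm{KL}(P_\theta,P_{\theta^{(j)}})\le\frac{128\,\alpha\rho^2v^2mN}D=\frac12.$$

By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/2$. Under the uniform prior, the summands in (10) therefore have average expectation at least $1/4$. The Bayes regret is at least

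$$\frac{\rho}{32D}=\frac1{256}\sqrt{\frac D{\alpha mN}}.$$

With Section S.3.1, this proves part (b). ∎

### S.4 Proof of Theorem 3

We use Section S.3.2 with $X\equiv e_1$. A type is a number $\gamma\in[-1/4,1/4]$ with law $\Pi_+$ or $\Pi_-$. Both laws will be symmetric, with mass at most $\alpha$ below zero. Zero is then an $\alpha$-quantile of each. Put

$$a_\pm=\alpha^{-1}\int\gamma_-\,d\Pi_\pm\le\tfrac14,\qquad a_0=(a_++a_-)/2.$$

Take $p_0=1/2-a_0$ and $\tau=a_0+\gamma$. The answers are conditionally independent, with means in $[1/4,3/4]$. This is a logistic factor model with the single observed factor $Z=A$.

By (1), treating with probability $\pi$ has value $\pi(a_0-a_\pm)$. If the two laws of the data are within total variation distance $1/2$, the Bayes regret is therefore at least

$$|a_+-a_-|/8.\tag{11}$$

*Few distinct items.* Suppose a prespecified design uses at most $J$ items. Let $\Pi_\pm$ put mass $\alpha(1\pm\rho)/2$ on each of $-1/4$ and $1/4$, and the rest on zero. Here $\rho=\min\{1/2,(20\alpha J)^{-1/2}\}$, so $a_+-a_-=\rho/4$.

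Even if the types of the selected items are revealed, the divergence is at most $J\chi^2(\Pi_+,\Pi_-)\le10J\alpha\rho^2\le1/2$. Pinsker's inequality and (11) give regret at least

$$c\min\{1,(\alpha J)^{-1/2}\}.\tag{12}$$

Taking $J=m$ proves (a).

*Few patients per item.* Suppose a prespecified design puts each item to at most $n$ patients. Let $k$ be the smallest even integer with $2^k\ge2mN$, and let $v^2=\min\{1/16,\,k/(16en)\}$.

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|x|$. These give symmetric probability measures $\nu_\pm$ on $[-v,v]$ whose first $k$ moments agree and for which $\int|\gamma|\,d(\nu_+-\nu_-)\ge cv/k$. Set $\Pi_\pm=(1-\alpha)\delta_0+\alpha\nu_\pm$, so that $a_+-a_-\ge cv/(2k)$.

Relative to fair coins, $n$ treated answers have density $\prod_i\{1+2\gamma(2Y_i-1)\}$. Expand this in the orthonormal products of the variables $2Y_i-1$. The squared $L^2$ distance between the $\nu_+$ and $\nu_-$ mixtures is at most

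$$4\sum_{i>k}\binom ni(4v^2)^i\le4\sum_{i>k}\Big(\frac{4env^2}i\Big)^i\le\frac43\,4^{-k}.$$

Each item thus contributes total variation at most $2^{-k}$. At most $mN$ items are used, so the total is at most $1/2$. By (11), the regret is at least

$$c\min\{1/k,\,(nk)^{-1/2}\}.\tag{13}$$

A balanced design with $n$ patients per item uses at most $mN/n$ items. Apply (12) if $n\ge\sqrt{\alpha mN/k}$, and (13) otherwise. The regret is at least $c\min\{1/k,(\alpha mNk)^{-1/4}\}$. Under Assumption 2 we have $k^3\le\alpha mN$, so the minimum is the second term. Since $k\le C\log(mN)$, this proves (b). ∎
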